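# FORWARD-BACKWARD SPLITTING IN HILBERT SPACE: VANISHING RESIDUALS AND ESCAPING ITERATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward-backward algorithm with a constant stepsize $\varepsilon$ is studied in a Hilbert space, the explicit operator being monotone, hemicontinuous and everywhere defined. The residuals tend to zero, for small $\varepsilon$ and for every maximal monotone implicit operator that yields a solvable problem, if and only if the Dunn (cocoercivity) inequality holds in the average on every plane. The constant $A$ of this property determines the largest such stepsize up to a factor which does not depend on the dimension.

For small $\varepsilon A$, the iterates grow at most like $k^{C\varepsilon A}$, and this exponent has the right order: an explicit operator on $\ell^2$ with a unique zero sends them to infinity for all small stepsizes. On a bounded convex set, they may fail to converge weakly. Neither phenomenon occurs in finite dimension or under an error bound.

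## 1. Introduction

Let $\Psi=\Psi_1+\Psi_2$ be an operator over a real Hilbert space $X$, where $\Psi_1:X\to X$ is monotone and hemicontinuous and $\Psi_2:X\to2^X$ is maximal monotone. The simplest splitting method for finding a zero of $\Psi$ is

$$x^{k+1}=(I+\varepsilon\Psi_2)^{-1}(I-\varepsilon\Psi_1)(x^k).\tag{1.1}$$

It contains the projection algorithm for variational inequalities and the parallel Arrow-Hurwicz algorithm. It is the instance of the Auxiliary Problem Principle whose auxiliary operator is $\Xi=I-\varepsilon\Psi_1$, since it amounts to

$$\psi^k\overset{\rm def}{=}\frac1\varepsilon\big(\Xi(x^{k-1})-\Xi(x^k)\big)\in\Psi(x^k).\tag{1.2}$$

In a decomposition method, $\Psi_1$ carries the coupling and $\Psi_2$ describes the subproblems. One would thus like to know which operators $\Psi_1$ can be treated explicitly with a constant stepsize, whatever $\Psi_2$ and the size of the problem may be.

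The classical sufficient condition is the Dunn property of $\Psi_1$ (Gabay [6], Zhu and Marcotte [15]). Renaud and Cohen [11, Theorem 3.4 and Remark 3.7] found that it is needed only up to a symmetric operator. For a Lipschitz $\Psi_1$, it is enough that $\Psi_1-\Sigma$ be a gradient for some $\Sigma$ such that

$$\|\Sigma(x)-\Sigma(x')\|^2\le A\,\langle\Psi_1(x)-\Psi_1(x'),x-x'\rangle.\tag{1.3}$$

Bùi and Combettes [3] unified several conditions of this kind by means of Bregman distances. All these analyses compare the current iterate with a solution through a decreasing Lyapounov function. Other results assume that $\Psi$ is strongly monotone [4], or modify the algorithm ([8], [12]).

The main contribution of this paper is to show that, in Hilbert space, the residuals and the iterates obey different laws.

- For the residuals $x^{k+1}-x^k$, a necessary and sufficient condition is obtained, with stepsizes and rates that are independent of the dimension (Theorems 3.1 and 5.1).
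- Under this condition, the worst-case growth of the iterates is a power of $k$ whose exponent is of order $\varepsilon A$ (Theorems 3.2 and 3.3). In particular, no argument which implies that the iterates are bounded can cover the whole class.

The proof rests on a Lyapounov function which measures the oscillation of the past trajectory at all time scales. The use of monotonicity between all pairs of iterates comes from the multiplier theory of Zames and Falb [13] (see also [7]). We also borrow an averaging inequality in the style of Zarantonello [14], the dyadic decompositions of harmonic analysis, and the interpolation argument of Nash [10].

The condition is introduced in §2 and the main results are stated in §3. Saddle point problems are considered in §4 and convergence rates in §5. The longer proofs are gathered in the appendices.

## 2. Basic results

### 2.1. Basic definitions

We assume $\dim X\ge2$. The operator $\Psi$ is maximal monotone, so its graph is sequentially closed in $X_{\rm weak}\times X_{\rm strong}$ (see [2]).

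**Definition 2.1.** A stepsize $\varepsilon>0$ is *admissible* for $\Psi_1$ if $\|x^{k+1}-x^k\|\to0$ for every $x^0$ and every maximal monotone $\Psi_2$ such that $\Psi$ has a zero.

Given $x\in X$ and orthonormal vectors $u_1,u_2$, the corresponding *section* of $\Psi_1$ is

$$P:\mathbb R^2\to\mathbb R^2,\qquad P_i(t)=\langle\Psi_1(x+t_1u_1+t_2u_2),u_i\rangle.$$

For a $2\times2$ matrix $J$ with symmetric part $H$, let $|J|$ be the Frobenius norm and let $\operatorname{curl}J=J_{21}-J_{12}$. Then $|J|^2=|H|^2+\frac12(\operatorname{curl}J)^2$.

### 2.2. Planar Dunn property

**Definition 2.2.** A monotone operator has the *planar Dunn property* with constant $A$ if each of its sections is locally Lipschitz, with a Jacobian $J$ such that

$$|J|^2\le A\operatorname{tr}J\quad\text{almost everywhere.}\tag{2.1}$$

The Dunn property yields $\|Je\|^2\le A\langle Je,e\rangle$ in each direction $e$. Inequality (2.1) is the average of these inequalities over the directions of a plane.

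**Proposition 2.3.** *The planar Dunn property with constant $A$ implies the Lipschitz property with constant $\sqrt2A$. Conversely, a monotone $L$-Lipschitz operator has the planar Dunn property*

- *with constant $L+A$ if it satisfies* (1.3) *with $\Psi_1-\Sigma$ a gradient;*
- *with constant $2L^2/a$ if it is strongly monotone with constant $a$ on all the translates of one closed hyperplane.*

*Proof.* Since $\operatorname{tr}J\le\sqrt2|J|$, the sections are $\sqrt2A$-Lipschitz. Apply this to a plane through $x$ and $x'$ which is parallel to $\Psi_1(x)-\Psi_1(x')$.

Under (1.3), the Jacobian $J_\Sigma$ of the section of $\Sigma$ has the same skew part as $J$, and $|J_\Sigma|^2\le A\operatorname{tr}J$. Moreover $|H|^2\le L\operatorname{tr}J$. In the last case, every plane contains a direction of the hyperplane, so $\operatorname{tr}J\ge a$, while $|J|^2\le2L^2$. □

## 3. Convergence and divergence results for Algorithm (1.1)

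Below, $c_0$ and $C_0$ are positive numerical constants, independent of the space and of the operators. No attempt is made to optimize them.

### 3.1. Residuals

**Theorem 3.1.** *Let $\Psi_1:X\to X$ be monotone and hemicontinuous.*

(i) *If $\varepsilon$ is admissible, $\Psi_1$ has the planar Dunn property with constant $4/\varepsilon$.*

(ii) *If $\Psi_1$ has the planar Dunn property with constant $A$, every $\varepsilon\le c_0/A$ is admissible.*

Part (i) is proved in Appendix A and part (ii) in Appendix C.

### 3.2. Iterates

**Theorem 3.2.** *Assume that $\Psi_1$ has the planar Dunn property with constant $A$, that $\Psi$ has a zero $x^\sharp$, and that $\varepsilon A\le c_0$. Then, for $k\ge1$,*

$$\|x^k-x^\sharp\|^2+\sum_{l=1}^k\|x^l-x^{l-1}\|^2\le C_0\,k^{C_0\varepsilon A}\,\|x^0-x^\sharp\|^2,\tag{3.1}$$

*and every weak limit of a subsequence of $\{x^k\}$ is a zero of $\Psi$. If $\dim X=n<\infty$, the factor $k^{C_0\varepsilon A}$ may be replaced by $\exp(C_0n^2\sqrt{\varepsilon A})$, and $\{x^k\}$ converges.*

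The proof is given in Appendices C and D. The power of $k$ in (3.1) cannot be removed. Over $\ell^2(\mathbb Z)$, consider the operator

$$\Upsilon(x)_n=\min_{0\le r\le2}\big((1+r^2)x_n-2rx_{n-1}\big).\tag{3.2}$$

**Theorem 3.3.** *The operator $\Upsilon$ has the planar Dunn property with constant $25$, and its only zero is $0$. Let $0<\varepsilon\le1/5$.*

(i) *The sequence $x^{k+1}=x^k-\varepsilon\Upsilon(x^k)$ starting from $x^0_n=2^{-|n|}$ satisfies*

$$\|x^k\|\ge(1+4\varepsilon k)^{\varepsilon/9}.$$

(ii) *There is a bounded closed convex set $X^{\rm ad}\subset\ell^2(\mathbb Z)\times\mathbb R$ over which the projection algorithm for the operator $(x,t)\mapsto(\Upsilon(x),0)$, with stepsize $\varepsilon$, has a trajectory that does not converge weakly.*

*Proof. The planar Dunn property.* For a sequence $r$ with values in $[0,2]$, set

$$(J_ru)_n=(1+r_n^2)u_n-2r_nu_{n-1},\qquad(\Sigma_ru)_n=-2r_n(u_{n-1}-r_nu_n).$$

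The operator $J_r-\Sigma_r$ is diagonal, hence symmetric, and

$$\langle J_ru,u\rangle=\sum_n(u_{n-1}-r_nu_n)^2\le9\|u\|^2,\qquad\|\Sigma_ru\|^2\le16\langle J_ru,u\rangle.\tag{3.3}$$

On a given plane, each coordinate of $\Upsilon$ is a Lipschitz minimum of affine functions. At almost every point, all the coordinates are differentiable, and each has the derivative of an active affine function. By dominated convergence, the Jacobian $J$ of the section is there the compression of some $J_r$. From (3.3), it follows that the section is monotone and that $|J|^2\le(9+16)\operatorname{tr}J$.

If $\Upsilon(x)=0$, the choice $r=1$ gives $x_n\ge x_{n-1}$ for all $n$. Hence $x=0$.

*An invariant set.* Let $\mathcal K$ be the set of positive $x\in\ell^2(\mathbb Z)$ whose ratios $r_n=x_{n-1}/x_n$ are nondecreasing in $n$ and at most $2$. It contains $x^0$. Over $\mathcal K$,

$$\Upsilon(x)_n=(1-r_n^2)x_n,\qquad x_n\Upsilon(x)_n=x_n^2-x_{n-1}^2,\qquad\langle\Upsilon(x),x\rangle=0.\tag{3.4}$$

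With $\chi(r)=1-\varepsilon+\varepsilon r^2$, one iteration replaces $x_n$ by $\chi(r_n)x_n$ and $r_n$ by $\chi(r_{n-1})r_n/\chi(r_n)$. Since $\varepsilon\le1/5$, both $\chi(r)$ and $r/\chi(r)$ are nondecreasing on $[0,2]$. Thus $\mathcal K$ is invariant.

*Proof of* (i). Let $d=r^2-1$ and $\tau=\varepsilon/2$. Bernoulli's inequalities give

$$\chi(r)^{2+\varepsilon}\ge1+(1+\tau)(2\varepsilon d+\varepsilon^2d^2),\qquad r^{2+\varepsilon}\le(1+d)(1+\tau d).$$

Hence $\chi(r)^{2+\varepsilon}\ge1+2\varepsilon(r^{2+\varepsilon}-1)$. Take $r=r_n$, multiply by $x_n^{2+\varepsilon}$ and sum over $n$. The last term sums to zero, so $\sum_nx_n^{2+\varepsilon}$ does not decrease along the iterations. It thus remains at least $1$.

By (3.4), $\sup_nx_n^2\le\sum_n|x_n^2-x_{n-1}^2|\le\|x\|\|\Upsilon(x)\|$. With $a_k=\|x^k\|^2$, one obtains

$$1\le a_k\big(\|x^k\|\|\Upsilon(x^k)\|\big)^{\varepsilon/2},$$

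and therefore

$$a_{k+1}-a_k=\varepsilon^2\|\Upsilon(x^k)\|^2\ge\varepsilon^2a_k^{-1-4/\varepsilon}.\tag{3.5}$$

By convexity, $a_k^{2+4/\varepsilon}$ increases by at least $4\varepsilon$ at each iteration. Since $a_0\ge1$ and $8+4\varepsilon\le9$, (i) follows.

*Proof of* (ii). Let $r_n^l$ be the ratios of $x^l$. For $k\le l$,

$$\langle x^{l+1}-x^l,x^k\rangle=\varepsilon\sum_n(x_n^l)^2\big((r_n^l)^2-1\big)\frac{x_n^k}{x_n^l}\le0.$$

Indeed, $(r_n^l)^2-1$ is nondecreasing in $n$ and has mean zero for the weights $(x^l_n)^2$, while $x_n^k/x_n^l=\prod_{k\le i<l}\chi(r_n^i)^{-1}$ is nonincreasing, so Chebyshev's inequality applies. Hence $\langle x^l,x^k\rangle\le\|x^k\|^2$. With $z^k=x^k/\|x^k\|$ and $t_k=\log\|x^k\|$, this reads

$$\langle z^k,z^l\rangle\le e^{-|t_k-t_l|}.$$

Let $\xi^k=(z^k,\frac12\sin t_k)$, and let $X^{\rm ad}$ be the closed convex hull of these points. Since $\Upsilon$ is positively homogeneous, the explicit step from $\xi^{k-1}$ leads to $\xi^k+v^k$, where

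$$v^k=\big(\mu_kz^k,\tfrac12(\sin t_{k-1}-\sin t_k)\big),\qquad\mu_k=e^{t_k-t_{k-1}}-1\ge t_k-t_{k-1}\ge0.$$

For every $l$, with $d=|t_k-t_l|$,

$$\langle v^k,\xi^l-\xi^k\rangle\le\mu_k\big(e^{-d}-1+\tfrac14\min(d,2)\big)\le0.$$

So $\xi^k$ is the projection of $\xi^k+v^k$ on $X^{\rm ad}$, and $\{\xi^k\}$ is a trajectory. Finally $t_k\to\infty$ by (i), and $t_k-t_{k-1}<1$ because $\|\Upsilon(x)\|\le3\|x\|$ over $\mathcal K$. Hence $\sin t_k$ has no limit. □

**Remark 3.4.** By (3.3) and [11, Theorem 3.4], Algorithm (1.1) converges weakly on every solvable problem with $\Psi_1=J_r$, for a range of stepsizes independent of $r$. The divergence is thus invisible on the linearizations of $\Upsilon$. Compressing $\Upsilon$ to the span of $x^0,\dots,x^{n-1}$ also shows that the finite dimensional bound of Theorem 3.2 must depend on $n$, although the stepsize need not. We do not characterize the operators whose iterates always converge in infinite dimension.

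**Remark 3.5.** Over $\mathcal K$, the equation $dx/dt=-\Upsilon(x)$ is the forward equation of a Poisson process, written for the square roots of the probabilities. It conserves the total mass, whereas each explicit step creates some. The same homogeneous structure occurs in the embedding of Andersen and Ye [1].

## 4. Application to saddle point problems

Let $\Lambda$ be convex-concave over a product $\mathcal V\times\Pi$ of Hilbert spaces, with an $L$-Lipschitz derivative. The parallel Arrow-Hurwicz algorithm is (1.1) with $\Psi_1=(\Lambda'_v,-\Lambda'_\pi)$, the operator $\Psi_2$ being the normal cone to a product of closed convex sets.

**Corollary 4.1.** *The following statements are equivalent.*

- *For all small $\varepsilon$, the residuals of this algorithm tend to zero from every starting point, for every product of closed convex sets and every continuous linear perturbation of $\Lambda$ for which a saddle point exists.*
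- *There exists $B$ such that, for all $(v,\pi)$ and all unit vectors $a,b$, the function $\ell(s,t)=\Lambda(v+sa,\pi+tb)$ satisfies*

$$\ell_{st}^2\le B(\ell_{ss}-\ell_{tt})\quad\text{almost everywhere.}\tag{4.1}$$

*Under* (4.1), *$\Psi_1$ has the planar Dunn property with constant $L+4B$.*

*Proof.* For necessity, take $\varepsilon\le2/L$ and apply the second step of Appendix A to squares with sides parallel to $(a,0)$ and $(0,b)$.

Conversely, any plane lies in a product of finite dimensional subspaces. There, by Fubini's theorem and a density argument, (4.1) holds at almost every point for all $a,b$ at once. At such a point, the compression $J$ of the Jacobian to orthonormal vectors $(a,b),(a',b')$ satisfies

$$(\operatorname{curl}J)^2=4\big(\langle\Lambda''_{v\pi}b,a'\rangle-\langle\Lambda''_{v\pi}b',a\rangle\big)^2\le8B\operatorname{tr}J.$$

This gives (2.1) with $A=L+4B$. The matrices satisfying (2.1) form a closed convex set, so mollification extends the inequality to every section. □

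The partial Dunn property used in [11, Corollary 4.8] implies $\ell_{st}^2\le B\ell_{ss}$. In (4.1), the curvature may be supplied by either variable, depending on the point and on the directions.

## 5. Convergence rate

Let $Z$ be the set of zeros of $\Psi$, assumed to be nonempty, and let $\Psi_1$ have the planar Dunn property with constant $A$.

### 5.1. General case

**Theorem 5.1.** *For every $\kappa\in(0,1/2)$, there exist $c_\kappa,C_\kappa>0$, depending only on $\kappa$, such that $\varepsilon A\le c_\kappa$ implies*

$$\|x^k-x^{k-1}\|+\varepsilon\|\psi^k\|\le C_\kappa\,k^{-\kappa}\operatorname{dist}(x^0,Z),\qquad k\ge1.$$

*One may take $c_{1/5}=c_0$. The statement is false for $\kappa=1/2$.*

The estimate is proved in Appendix C. The last assertion follows from Theorem 3.3 and (3.5), since $\sum_{l<k}\|\Upsilon(x^l)\|^2$ grows faster than $\log k$.

### 5.2. Error bound

**Corollary 5.2.** *Assume that $\varepsilon A\le c_0$ and that, for some $\nu,\tau>0$, one has $\nu\operatorname{dist}(x,Z)\le\|\psi\|$ whenever $\psi\in\Psi(x)$ and $\|\psi\|\le\tau$. Then $\{x^k\}$ converges strongly and R-linearly to a zero of $\Psi$.*

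*Proof.* Since $\psi^k\to0$, the error bound applies for large $k$. Theorem 5.1, used from the starting point $x^k$, yields

$$\varepsilon\nu\operatorname{dist}(x^{k+N},Z)\le C_{1/5}N^{-1/5}\operatorname{dist}(x^k,Z).$$

For a large fixed $N$, the distance to $Z$ is thus halved every $N$ iterations. One concludes with $\|x^{k+1}-x^k\|\le C_{1/5}\operatorname{dist}(x^k,Z)$. □

## Appendix A. Necessity

*Proof of Theorem 3.1* (i). *Segments.* Suppose that $\langle\Psi_1(x)-\Psi_1(x'),x-x'\rangle\ge(2/\varepsilon)\|x-x'\|^2$ for some $x\ne x'$. Let $\Psi_2$ be the normal cone to $[x,x']$ minus the constant $(\Psi_1(x)+\Psi_1(x'))/2$. Then $\Psi$ has a zero, by hemicontinuity, and (1.1) exchanges $x$ and $x'$. This is excluded, so every section satisfies

$$0\le\langle P(t)-P(t'),t-t'\rangle\le(2/\varepsilon)\|t-t'\|^2.\tag{A.1}$$

*Squares.* Let $P$ be differentiable at a point $z$, taken as the origin of the plane, with Jacobian $J$. Suppose that $\det(I-\varepsilon J)>1$. By (A.1), the real eigenvalues of $I-\varepsilon J$ lie in $[-1,1]$. Its eigenvalues are therefore nonreal, with modulus greater than $1$. Hence, on a small square $Q$ centred at $0$, the map $S(t)=t-\varepsilon(P(t)-P(0))$ satisfies $\|S(t)\|_*\ge\rho\|t\|_*$, for some norm and some $\rho>1$.

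Let $\Psi_2$ be the normal cone to $Q$ minus $\Psi_1(z)$. Over $Q$, the algorithm iterates $\operatorname{proj}_Q\circ S$. The zeros of $\Psi$ form a convex set which meets the relative interior of $Q$ only at $0$, so $0$ is the only zero. By admissibility and compactness, every trajectory converges to $0$. But a trajectory starting elsewhere in $Q$ never hits $0$, and its norm $\|\cdot\|_*$ increases near $0$. This is a contradiction.

Thus $\varepsilon\det J\le\operatorname{tr}J$. Since $\det J=\det H+\frac14(\operatorname{curl}J)^2$, one obtains

$$(\operatorname{curl}J)^2\le(4/\varepsilon)\operatorname{tr}J.$$

With $|H|^2\le(2/\varepsilon)\operatorname{tr}J$, this gives $|J|^2\le(4/\varepsilon)\operatorname{tr}J$.

*Regularity.* Being monotone and hemicontinuous on $\mathbb R^2$, $P$ is continuous and differentiable almost everywhere [9]. On a disc, Korn's inequality [5] bounds the $H^1$ norm of a vector field by the $L^2$ norms of the field and of its symmetric gradient. By (A.1), it bounds the mollifications of $P$ uniformly, so $P\in H^1_{\rm loc}$. The weak derivative agrees almost everywhere with $J$, which is bounded. Hence $P$ is Lipschitz. □

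## Appendix B. A Lyapounov function with memory

Set $\eta=\sqrt{\varepsilon A}\le1/2$ and $F=\varepsilon\Psi_1$. Then $F$ has the planar Dunn property with constant $\eta^2$ and is $2\eta^2$-Lipschitz. The letters $c,C$ denote positive constants which depend at most on the exponent $p$ of §B.3.

### B.1. Averages

For a finitely supported signed measure $\alpha$ over $X$, write $\alpha x=\int x\,d\alpha$ and $\alpha f=\int F\,d\alpha$, and set

$$[\alpha,\beta]=\langle\alpha f,\beta x\rangle-\langle\beta f,\alpha x\rangle,\qquad V_F(\nu)=\tfrac12\iint\langle F(x)-F(x'),x-x'\rangle\,d\nu\,d\nu.$$

**Lemma B.1.** *Let $\nu$ be a probability measure and $V=V_F(\nu)$. If $\alpha,\beta$ have total mass zero and $|\alpha|,|\beta|\le K\nu$, then*

$$\|\alpha f\|\le2\eta^2\|\alpha x\|+CK\eta\sqrt V,\qquad|[\alpha,\beta]|\le CK\eta\sqrt V\,(\|\alpha x\|+\|\beta x\|).$$

*Proof.* By homogeneity, take $K=1$. For a probability measure $\nu'$ and a point $z$, integration of the monotonicity inequality gives

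$$0\le V_F(\nu')+\langle\nu'f-F(z),\nu'x-z\rangle.\tag{B.1}$$

The choice $z=\nu'x+(\nu'f-F(\nu'x))/(4\eta^2)$ and the Lipschitz property yield

$$\|\nu'f-F(\nu'x)\|^2\le8\eta^2V_F(\nu').\tag{B.2}$$

If $\nu'\le2\nu$, then $V_F(\nu')\le4V$. The first assertion follows from (B.2) for $\nu$ and $\nu+\alpha$.

Let $u=\alpha x$ and $v=\beta x$. For $t$ in the disc $\Omega=\{\|t\|\le1/3\}$, let $\sigma=t_1\alpha+t_2\beta$, so that $2|\sigma|\le\nu$. Set $z=\nu x+\sigma x$ and $P(t)=(\langle F(z),u\rangle,\langle F(z),v\rangle)$. By (B.2), $\|F(z)-\nu f-\sigma f\|\le C\eta\sqrt V$. Stokes' formula then gives

$$\Big|\int_\Omega\operatorname{curl}P'-\frac\pi9[\alpha,\beta]\Big|\le C\eta\sqrt V(\|u\|+\|v\|).\tag{B.3}$$

One has $\langle\sigma f,\sigma x\rangle=-V_F(\sigma)\le V/4$. Hence (B.1), with $\nu'=\nu+2\sigma$, gives $\langle F(z)-\nu f,\sigma x\rangle\le5V$. By the divergence theorem, $\int_\Omega\operatorname{tr}P'\le10\pi V$.

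If $u,v$ are dependent, $P$ is a gradient and (B.3) concludes. Otherwise $P'=U^\top JU$, where $U$ is the matrix of $(u,v)$ in an orthonormal basis of their span and $J$ is the Jacobian of a section of $F$. The least eigenvalue of $UU^\top$ is at least $(\det U)^2/|U|^2$, so

$$(\operatorname{curl}P')^2\le2\eta^2(\det U)^2\operatorname{tr}J\le2\eta^2(\|u\|^2+\|v\|^2)\operatorname{tr}P'.$$

The Schwarz inequality and (B.3) complete the proof. □

### B.2. Time scales

After a translation and an exchange of constants between $\Psi_1$ and $\Psi_2$, we may suppose that $x^\sharp=0$ and $F(0)=0$. The case $x^0=0$ is trivial. Set $w^1=\Xi(x^0)$, and $w^k=0$ for $k\ne1$. Then *redefine* $x^k=0$ and $\psi^k=0$ for $k\le0$, and let

$$f^k=F(x^k),\qquad y^k=x^k-f^k,\qquad g^k=\varepsilon\psi^k.$$

For any sequence $z$, write $\dot z^k=\Delta z^k=z^k-z^{k-1}$ and $\hat z^k=(z^k+z^{k-1})/2$. The index $k$ is often omitted. Over $\mathbb Z$, one has $\dot y+g=w$, and the monotonicity of $\Psi_2$ gives

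$$m(k,l)\overset{\rm def}=\langle g^k-g^l,x^k-x^l\rangle\ge\langle f^k-f^l,x^k-x^l\rangle\ge0.$$

Define

$$\Phi_k=\langle y^k,x^k\rangle+\sum_{l\le k}\big(\langle\dot y^l,\dot x^l\rangle+2\langle g^l,x^l\rangle\big),\qquad R_k^2=\|w^1\|^2+\max_{l\le k}\Phi_l.$$

Since $F$ is $\frac12$-Lipschitz,

$$\max_{l\le k}\|x^l\|^2+\sum_{l\le k}\big(\|\dot x^l\|^2+\|\dot y^l\|^2+\|g^l\|^2+\langle g^l,x^l\rangle\big)\le CR_k^2.\tag{B.4}$$

Also $\|x^1\|^2\le\Phi_1=2\langle w^1,x^1\rangle$, so $R_1$ is at most $C$ times the initial distance to $x^\sharp$.

A *weight* is a summable sequence $\alpha$ over $\mathbb Z$ with support bounded above. Write $\alpha z=\sum_l\alpha(l)z^l$. For $\nu\ge0$, let $V(\nu)=\frac12\sum_{l,l'}\nu(l)\nu(l')m(l,l')$. Through the map $l\mapsto x^l$, Lemma B.1 applies to weights, with $V(\nu)$ in place of $V_F(\nu)$.

Let $\delta^k$ be the unit mass at $k$. For $j\ge0$, set $q_j=2^{-j}$ and $\lambda_j=(1-q_j)/(1+q_j)$, so that $q_j\le1-\lambda_j\le2q_j$. Define

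$$\mu_j^k=(1-\lambda_j)\sum_{i\ge1}\lambda_j^{i-1}\delta^{k-i},\qquad\alpha_j^k=\frac{\delta^k-\mu_j^k}{1+q_j},$$

$$\beta_{-1}=\dot\delta,\qquad\beta_j=2q_j\hat\alpha_j,\qquad\gamma_j=\beta_{j-1}-\beta_j.$$

From $\mu_j^{k+1}=\lambda_j\mu_j^k+(1-\lambda_j)\delta^k$, one obtains

$$\dot\alpha_j=\dot\delta-2q_j\hat\alpha_j=\gamma_0+\dots+\gamma_j,\qquad2\alpha_0=\dot\delta.\tag{B.5}$$

Let $M_j(k)=\sum_l\mu_j^k(l)m(k,l)$, $V_j(k)=V(\mu_j^k)$ and $N_j=M_j+V_j$. Then

$$\langle\alpha_jg,\alpha_jx\rangle=\frac{M_j-V_j}{(1+q_j)^2},\qquad V_j(k+1)=\lambda_j^2V_j(k)+\lambda_j(1-\lambda_j)M_j(k).\tag{B.6}$$

Lemma B.1 will be used with $\nu_j=(\delta+\mu_j)/2$ and with $\hat\nu_j$. These weights satisfy

$$\nu_j\le2\nu_{j+1},\qquad|\alpha_j|\le2\nu_j,\qquad|\gamma_j|\le Cq_j\hat\nu_j,\qquad V(\nu_j)=N_j/4.$$

For $j\ge1$, one has $\hat\nu_j^k\le\frac14\delta^k+\nu_j^{k-1}$ and $\mu_j^{k-1}\le3\mu_j^k$. Since $N_0(k)=m(k,k-1)$, it follows that

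$$V(\hat\nu_j^k)\le\tilde N_j(k)\overset{\rm def}=N_j(k)+N_j(k-1)+N_0(k).$$

Apply $\alpha=\alpha_j^k$ or $\alpha=\delta^k$ to the equation $\dot y+g=w$, and take the scalar product with $2\alpha x=2\hat\alpha x+\dot\alpha x$. This gives

$$\Delta\langle\alpha y,\alpha x\rangle+\langle\dot\alpha y,\dot\alpha x\rangle+2\langle\alpha g,\alpha x\rangle+[\hat\alpha,\dot\alpha]=2\langle\alpha w,\alpha x\rangle.$$

Set $G_j=[\hat\alpha_j,\dot\delta]$ and $G_\infty=[\hat\delta,\dot\delta]=\lim_jG_j$. For $\alpha=\delta$, the identity yields $G_\infty(1)=0$ and

$$\dot\Phi_k=-G_\infty(k),\qquad k\ge2.\tag{B.7}$$

For $\alpha=\alpha_j$, by (B.5) and (B.6), it becomes

$$\dot e_j+\langle\dot\alpha_jy,\dot\alpha_jx\rangle+a_jN_j+G_j=2\langle\alpha_jw,\alpha_jx\rangle,\tag{B.8}$$

where

$$a_j=\frac2{(1+q_j)^2(1+2\lambda_j)}\in\big[\tfrac16,2\big],\qquad e_j(k)=\langle\alpha_jy,\alpha_jx\rangle+a_j\frac{1+q_j}{q_j}V_j(k+1).$$

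The terms $G_j$ carry the nonsymmetry of $\Xi$. The next lemma controls them.

**Lemma B.2.** *Let $b_i=|[\alpha_i,\alpha_{i+1}]|+|[\alpha_i,\alpha_{i+2}]|$. Then $4G_j-G_{j+1}=\dot Q_j+Y_j$, where $|Q_j|\le C\sum_{i\le j}b_i$ and*

$$b_i\le C\eta\sqrt{N_{i+2}}\sum_{l=i}^{i+2}\|\alpha_lx\|,\qquad|Y_j|\le C\eta\sum_{i\le j}\sqrt{\tilde N_{i+1}}\,\big(\|\gamma_ix\|+\|\gamma_{i+1}x\|\big).\tag{B.9}$$

*Proof.* The product rule and (B.5) give

$$\Delta[\alpha_i,\alpha_j]=G_i-G_j-2(q_i+q_j)[\hat\alpha_i,\hat\alpha_j].\tag{B.10}$$

Write $\equiv$ for equality up to multiples of such differences. For $i,j\ge0$,

$$[\beta_i,\beta_j]\equiv\frac{2q_iq_j}{q_i+q_j}(G_i-G_j),\qquad[\beta_{-1},\beta_j]=-2q_jG_j.$$

Since $[\gamma_i,\gamma_{i+1}]=[\beta_{i-1},\beta_i]+[\beta_i,\beta_{i+1}]-[\beta_{i-1},\beta_{i+1}]$, one finds

$$3[\gamma_0,\gamma_1]\equiv G_1-4G_0,\qquad\frac{15}{2q_i}[\gamma_i,\gamma_{i+1}]\equiv4G_{i-1}-5G_i+G_{i+1}\quad(i\ge1).$$

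The omitted differences have bounded coefficients and involve only the indices $i-1,i,i+1$. Summation gives the decomposition, with

$$Y_j=-3[\gamma_0,\gamma_1]-\sum_{i=1}^j\frac{15}{2q_i}[\gamma_i,\gamma_{i+1}].$$

The bounds (B.9) follow from Lemma B.1. □

### B.3. Decrease of the Lyapounov function

Fix $p\in[1,2)$, and set $N=\sum_jq_j^pN_j$ and

$$E(k)=\sum_jq_j^p\Big(\|\alpha_j^kx\|^2+\frac{V_j(k+1)}{q_j}\Big),\qquad D(k)=N(k)+\sum_jq_j^p\|\dot\alpha_j^kx\|^2.$$

For $\mu=\mu_j^{k+1}$, one has $V(\mu)=\sum_l\mu(l)\langle g^l,x^l\rangle-\langle\mu g,\mu x\rangle$. Here $\mu(l)\le2q_j$ and $\|\mu g\|=\|\mu w-\dot\mu y\|\le Cq_jR_k$. Hence

$$V_j(k+1)\le Cq_jR_k^2,\qquad\|\alpha_j^kx\|\le CR_k,\qquad E(k)\le CR_k^2.\tag{B.11}$$

By (B.6), $q_jN_j(k)\le9V_j(k+1)$ for $j\ge1$. Since $N_0\le2N_1$, one also has $N\le CE$.

**Lemma B.3.** *If $\eta$ is small enough, then for $1\le a\le b$,*

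$$E(b)+\sum_{a<k\le b}D(k)\le C\Big(E(a)+\sum_{a<k\le b}\frac{R_k^2}{k^2}\Big)\le C\Big(E(a)+\frac{R_b^2}a\Big).\tag{B.12}$$

*Proof.* Let $\omega_0=4$, and $\omega_j=(4-2^p)q_j^p$ for $j\ge1$. These numbers are positive, and $\sum_j\omega_jG_j=\sum_jq_j^p(4G_j-G_{j+1})$. Multiply (B.8) by $\omega_j$, sum over $j$, and set

$$\varphi_0=\sum_j\omega_je_j+\sum_jq_j^pQ_j.$$

Lemmas B.1 and B.2 give $\sum_jq_j^p(|\langle\alpha_jf,\alpha_jx\rangle|+|Q_j|)\le C\eta E$. Thus $cE\le\varphi_0\le CE$ for small $\eta$.

By (B.5), $\sum_jq_j^p\|\gamma_jx\|^2\le CD$. Therefore (B.9) yields

$$\sum_jq_j^p|Y_j|\le C\eta\big(D(k)+N(k-1)\big).$$

From (B.5), Young's convolution inequality in the index $j$, and Lemma B.1,

$$\sum_jq_j^p\|\dot\alpha_jf\|^2\le C\sum_jq_j^p\|\gamma_jf\|^2\le C\eta^2\big(D(k)+N(k-1)\big).$$

For $k\ge2$, one has $\|\alpha_j^kw\|\le2q_je^{-q_j(k-2)}R_k$. The right-hand sides of (B.8) thus contribute at most $CR_k^2/k^2$. Altogether,

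$$\dot\varphi_0+cD(k)\le C_1\eta\big(D(k)+N(k-1)\big)+CR_k^2/k^2.$$

The function $\varphi=\varphi_0+C_1\eta N$ is comparable to $E$ and satisfies $\dot\varphi+(c-2C_1\eta)D\le CR_k^2/k^2$. It remains to sum over $k$. □

**Lemma B.4.** *If $s'\le s\le1$ are powers of two, then*

$$E(k)\le C\Big(\sum_{s'\le q_j\le s}q_j^p\|\alpha_jx\|^2+\Big(\frac1{s^2}+\frac1{s'}\Big)D(k)+(s')^pR_k^2\Big).\tag{B.13}$$

*If $\eta$ is small enough, then for $k\ge1$,*

$$E(k)\le CR_k^2k^{-p/2},\qquad\|\dot x^k\|+\|g^k\|\le CR_kk^{-p/4}.\tag{B.14}$$

*Proof.* The terms of $E$ with $q_j<s'$ are bounded by (B.11). Since $V_j(k+1)\le N_j(k)$, the other terms in $V_j$ sum to at most $D/s'$. Let $s=q_i<q_j$. By (B.5), $2q_j\alpha_j+(1-q_j)\dot\alpha_j=\dot\delta$ does not depend on $j$. Hence

$$q_j\|\alpha_jx\|\le s\|\alpha_ix\|+2\sqrt{D/s^p}.$$

Since $\sum_{q_j>s}q_j^{p-2}\le Cs^{p-2}$, (B.13) follows.

Let $T$ be a power of two. By (B.12), some $k\in(T,2T]$ satisfies $TD(k)\le C(E(T)+R_{2T}^2/T)$. Use (B.13) at this $k$ with $s'=s$, and then (B.12) between $k$ and $2T$:

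$$E(2T)\le\frac{C_2}{s^2T}\Big(E(T)+\frac{R_{2T}^2}T\Big)+C\Big(s^p+\frac1T\Big)R_{2T}^2.$$

For $T\ge4C_2$, choose $s$ such that $4C_2\le s^2T\le16C_2$. Then $E(2T)\le\frac14E(T)+CR_{2T}^2T^{-p/2}$. An induction starting from (B.11) bounds $T^{p/2}E(T)/R_T^2$, and (B.12) extends this bound to all indices. Finally, $\|\dot x^k\|^2\le4E(k)$, and $g^k=-\dot y^k$ for $k\ge2$. □

## Appendix C. Growth of the iterates and decay of the residuals

Unless otherwise stated, $p=1$, $\eta$ is below a small numerical constant, and $T\ge1$ is a power of two. Set $h_T=\sqrt TE(T)/R_T^2$. By (B.14), $h_T\le C$.

**Lemma C.1.** *One has*

$$\sum_jb_j(k)\le C\eta R_k^2k^{-1/10},\qquad R_{2T}^2\le\big(1+C\eta(h_T+T^{-1/10})\big)R_T^2.\tag{C.1}$$

*In particular, $R_{2T}\le2^{1/20}R_T$.*

*Proof.* For $l,l'\le k$, one has $m(l,l')\le CR_k(\|g^l\|+\|g^{l'}\|)$. The numbers $\mu_j^k(l)$ are nondecreasing in $l<k$, so they are at most $2/k$ for $l\le k/2$. With (B.14), this gives $N_j(k)\le CR_k^2k^{-1/4}$. Hence $b_j\le C\eta R_k^2k^{-1/8}$, a bound which we use for the $O(1+\log k)$ indices with $q_j>k^{-2}$.

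For the other indices, $\alpha_jx=x^k+O(kq_jR_k)$ and $\alpha_jf=f^k+O(\eta^2kq_jR_k)$. The main terms cancel in the brackets, so $b_j\le C\eta^2kq_jR_k^2$. This proves the first inequality.

Since $\|\gamma_jx\|\le Cq_jR_k$, one may let $j\to\infty$ in Lemma B.2:

$$3G_\infty=\dot Q_\infty+Y_\infty,\qquad|Q_\infty(k)|\le C\eta R_k^2k^{-1/10}.\tag{C.2}$$

By the definition of $\gamma_j$, $\sum_j\|\gamma_jx\|^2/q_j\le C(E(k)+E(k-1))$. Then (B.9) gives

$$|Y_\infty(k)|\le C\eta\sqrt{N(k)+N(k-1)}\sqrt{E(k)+E(k-1)}.$$

By (B.12) and the Schwarz inequality, the sum of these terms over $T<k\le2T$ is at most $C\eta\sqrt T(E(T)+R_{2T}^2/T)$. From (B.7),

$$R_{2T}^2\le R_T^2+C\eta\big(h_TR_T^2+T^{-1/10}R_{2T}^2\big),$$

and the last term can be absorbed. □

**Lemma C.2.** *The sums $W_j(T)=\sum_{k\le T}N_j(k)$ satisfy $W_j(T)\le CR^2_{\min(T,4^j)}$.*

*Proof.* Lemma C.1, (B.12) and (B.14) give $\sum_{k>T}D(k)\le CR_T^2/\sqrt T$. Since $N_j\le2^jD$, one obtains $\sum_{k>4^j}N_j(k)\le CR_{4^j}^2$. In particular, $W_0(T)\le CR_1^2$. It remains to prove that the finite number $W=\sup\{W_j(T):4^j\ge T\}$ is at most $CR_T^2$.

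Sum (B.8) over $k\le T$. Since $\sum_l|\alpha_j(l)|\le2$, (B.4) and Young's inequality give

$$W_j(T)\le CR_T^2+C\Big|\sum_{k\le T}G_j(k)\Big|.$$

By (B.10),

$$G_j=G_\infty+\sum_{i\ge j}\big(\Delta[\alpha_i,\alpha_{i+1}]+3q_i[\hat\alpha_i,\hat\alpha_{i+1}]\big).$$

After summation over $k\le T$, the first two terms are $O(R_T^2)$ by (B.7) and (C.1). If $4^j\ge T$, Lemma B.1 bounds the third by

$$C\sum_{i\ge j}q_i\sqrt T\,R_T\sqrt{W+R_T^2}\le CR_T\sqrt{W+R_T^2}.$$

Hence $W\le CR_T^2$. □

*Proof of* (3.1). Let $T=4^J$ and $d_j^2=\sum_{k\le T}\|\gamma_j^kx\|^2$. By (B.5), for $j\ge0$, $\beta_jx$ is obtained from $\dot x$ through a causal filter whose transfer function at frequency $\vartheta$ is $q_j/(q_j+\mathrm it)$, with $t=\tan(\vartheta/2)$. The transfer function of $\gamma_j$ thus has modulus at most $\min(|t|/q_j,q_j/|t|)$ for $j\ge1$, and at most $1$ for $j=0$. Parseval's identity, applied to $\dot x$ truncated after $T$, yields $\sum_jd_j^2\le CR_T^2$. One also has $d_j\le Cq_j2^JR_T$.

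By (B.7), (C.2), (B.9) and Lemma C.2,

$$\begin{aligned}R_T^2&\le R_1^2+C\eta R_T^2+C\eta\sum_jR_{4^{\min(j+1,J)}}(d_j+d_{j+1})\\&\le R_1^2+C\eta R_T^2+C\eta R_T\Big(\sum_{j<J}R_{4^j}^2\Big)^{1/2}.\end{aligned}$$

Consequently $R_{4^J}^2\le CR_1^2+C\eta^2\sum_{j<J}R_{4^j}^2$. The discrete Gronwall lemma gives

$$R_k^2\le Ck^{C\eta^2}R_1^2,\qquad k\ge1.\tag{C.3}$$

Since $\eta^2=\varepsilon A$, (3.1) follows from (B.4). □

*Proof of Theorems 5.1 and 3.1* (ii). Choose $p\in[1,2)$ with $p/4>\kappa$, taking $p=1$ if $\kappa=1/5$. Combine (B.14) for this $p$ with (C.3), take $\eta$ small enough, and minimize over $x^\sharp\in Z$. This proves Theorem 5.1, and Theorem 3.1 (ii) follows. Since $\psi^k\to0$, every weak limit of a subsequence is a zero of $\Psi$, as stated in Theorem 3.2. □

## Appendix D. Finite dimension

We keep the conventions of Appendix C and suppose that $\dim X=n$.

**Lemma D.1.** *For $0<\theta\le1/2$, at most $Cn^2\log(1/\theta)$ powers of two satisfy $h_T\ge\theta$.*

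*Proof.* Let $S=\theta^{-C_3n}$, where $C_3$ is a large numerical constant. It suffices to exclude the existence of $T_1,\dots,T_{n+1}$ such that $h_{T_i}\ge\theta$, $T_1\ge S$ and $T_{i+1}\ge ST_i$.

Suppose that they exist. For $i=n+1,\dots,1$, we construct a weight $\alpha=\alpha_j^k$, with $k\le T_i$, such that the vectors $\xi_i=\alpha x/R_{T_i}$ and $\zeta_i=\alpha y/R_{T_i}$ satisfy

$$\sum_l|\alpha(l)|\|g^l\|\le\frac{CR_{T_i}}{\theta\sqrt{T_i}},\qquad\langle\zeta_i,\xi_i\rangle\ge c\theta^2,\qquad|\langle\zeta_i,\xi_{i'}\rangle|\le\rho\quad(i'>i),\tag{D.1}$$

where $\rho=Cn\theta^{-2}S^{-1/4}$. These vectors have norm at most $C$.

*Earlier increments are almost orthogonal to later vectors.* Write $T=T_i$ and $R=R_T$. Let $T'=T_{i'}$ with $i'>i$. For $k\le T$ and $l\le T'$, the inequality $m(k,l)\ge0$ gives

$$\langle g^k,x^l\rangle\le\langle g^k,x^k\rangle+CR_{T'}\|g^l\|.$$

This bounds the sum over $k$ of the positive parts. The signed sum is bounded by means of $\sum_{k\le T}g^k=w^1-y^T$. Hence $\sum_{k\le T}|\langle\dot y^k,x^l\rangle|\le CR_{T'}(R+T\|g^l\|)$. With the first inequality of (D.1) for $i'$, and $R_{T'}\le(T'/T)^{1/20}R$, one obtains

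$$\sum_{k\le T}|\langle\dot y^k,\xi_{i'}\rangle|\le C\theta^{-1}S^{-1/4}R\sqrt T.\tag{D.2}$$

*Choice of $k$.* Let $s$ and $s'$ be powers of two within a factor $2$ of $K/\sqrt{\theta T}$ and $\theta/(K\sqrt T)$ respectively, where $K$ is a large numerical constant. The set $\mathcal J=\{j:s'\le q_j\le s\}$ has at most $C/\theta$ elements. Consider the three quantities

$$D(k),\qquad\sum_{j\in\mathcal J}\sum_l|\alpha_j^k(l)|\|g^l\|,\qquad\sum_{j\in\mathcal J}\sum_{i'>i}|\langle\alpha_j^ky,\xi_{i'}\rangle|.$$

Their averages over $T/2<k\le T$ are at most $CR^2T^{-3/2}$, $CR/(\theta\sqrt T)$ and $\rho R/4$. The first bound comes from (B.12) and (B.14), and does not involve $K$. The second comes from (B.4). The third comes from (D.2) and the formula $(1+q_j)\alpha_j^ky=\sum_{l\ge0}\lambda_j^l\dot y^{k-l}$. Choose $k$ at which each quantity is at most four times its bound.

*Choice of $j$.* Since $h_T\ge\theta$ and $T\ge S$, (B.12) gives $E(k)\ge c\theta R^2/\sqrt T$. For $K$ large, and then $C_3$ large, the last two terms of (B.13) account for less than half of this value. As $\sum_{\mathcal J}q_j\le2s$, some $j\in\mathcal J$ satisfies $\|\alpha_jx\|^2\ge c\theta^{3/2}R^2$. Moreover $N_j\le D/s'\le CR^2/(\theta T)$. Lemma B.1 then gives $\langle\alpha_jy,\alpha_jx\rangle\ge c\theta^2R^2$, and (D.1) holds.

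*Conclusion.* There is a relation $\sum_it_i\xi_i=0$ with $\sum_i|t_i|=1$. Let $\sigma_i=\sum_{l\le i}|t_l|$. The scalar product with $\zeta_i$ gives $c\theta^2|t_i|\le C\sigma_{i-1}+\rho$, whence $\sigma_i+\rho\le C\theta^{-2}(\sigma_{i-1}+\rho)$. Thus $1\le(C\theta^{-2})^{n+1}\rho$, which is false for $C_3$ large. □

*End of the proof of Theorem 3.2.* Integrating Lemma D.1 with respect to $\theta$, and using $h_T\le C$, one gets $\sum_Th_T\le Cn^2$. By (C.1), $R_k^2\le Ce^{C\eta n^2}R_1^2$ for all $k$, which is the announced bound. The sequence $\{x^k\}$ thus has a cluster point $\bar x$, and $\bar x$ is a zero of $\Psi$. The same bound, applied with $x^\sharp=\bar x$ from an iterate arbitrarily close to $\bar x$, shows that $x^k\to\bar x$. □
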